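# The Linear-Feedback Sum-Capacity of the Symmetric Gaussian Broadcast Channel with Noisy Feedback to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the symmetric $K$-user additive white Gaussian noise broadcast channel (AWGN-BC) with independent noises and passive output feedback of noise variance $\sigma^2$. We consider all codes in which the feedback enters the channel input linearly; the outer code and the decoders are arbitrary. We derive an upper bound $\frac12\ln(1+P\phi)$ on their sum-rate and show that it is achievable to within one bit for every $K$, every signal-to-noise ratio (SNR) $P$, and every $\sigma^2$. In the limit $P\to\infty$ followed by $K\to\infty$, the best power gain of these codes is exactly $(1+\sigma^2)\ln(1+1/\sigma^2)$, whereas nonlinear processing attains $1+1/\sigma^2$. Linear processing therefore needs exponentially cleaner feedback, and its gap to capacity is unbounded over the channel parameters. For two users with equal forward noise levels, we find the exact high-SNR power gain of linear-feedback codes with one or two noisy feedback links.

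## I. Introduction

Feedback can raise the data rates of a broadcast system, and linear processing is the simplest way to use it. Real feedback links are noisy, so it matters how much of the gain such processing can keep.

For noiseless feedback the answer is known. Building on Schalkwijk and Kailath [2], Ozarow and Leung [3] showed that a linear scheme enlarges the capacity region of the AWGN-BC. Improvements in [4], [5] led to the linear quadratic Gaussian (LQG) code of [6]. Belhadj Amor, Steinberg, and Wigger [7] proved that this code is sum-rate optimal among linear-feedback codes on the symmetric channel. They used a duality with the multiple-access channel and the converse in [8].

For noisy feedback, Ahmad, Chance, and Love [1] extended the concatenated architecture of [9] to the AWGN-BC. A linear inner code handles the feedback, and an open-loop outer code is placed around it. They approached the LQG sum-rate as the feedback noise vanishes, but optimized only a restricted family of inner codes. Recent work [14] still treats the joint optimization of such inner codes as intractable. Other results include general achievable regions [10], [11], a proof that noisy feedback cannot raise the two-user prelog [12], and the exact condition under which it enlarges the two-user capacity region [13]. To our knowledge, the limit of the concatenated architecture itself has remained unknown.

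In this paper we determine that limit to within one bit, and exactly in two high-SNR regimes. The forward noises are independent with unit variance throughout. The contributions are as follows.

- We bound the sum-rate of every linear-feedback code on the symmetric channel, at any blocklength (Theorem 1). The bound extends the LQG equation to noisy feedback. It shows that a power gain $\Phi$ requires $1+1/\sigma^2\ge e^{\Phi-1}$.
- We achieve the bound to within one bit for all $K$, $P$, and $\sigma^2$ (Theorem 2).
- As $P\to\infty$, we reduce the gap to $0.21$ bit and show that it vanishes as $K\to\infty$ (Theorem 3).
- For two users with arbitrary positive feedback noise levels, including a single link, we find the exact power gain as $P\to\infty$ (Theorem 4). Time-invariant filters and single-user outer codes approach it.
- By comparison with a nonlinear scheme, we show that the loss from linear processing is unbounded over the channel parameters (Corollary 1).

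The schemes of Theorems 2 and 3 use dirty paper coding as the outer code. We do not determine the unrestricted capacity.

The rest of the paper is arranged as follows. Section II gives the framework and Section III the upper bound. Sections IV and V present the schemes for the symmetric channel. Section VI treats two users, Section VII compares with nonlinear coding, and Section VIII concludes.

## II. General Framework for Linear Feedback Coding

In this section, we define the class of codes and express its sum-capacity as a Gaussian prediction problem. Rates are in nats unless stated otherwise.

### A. Channel Setup

Receiver $k\in\{1,\dots,K\}$ observes $y_k[t]=x[t]+z_k[t]$. The transmitter observes $y_k[t]+n_k[t]$ with unit delay, and hence learns $z_k[t]+n_k[t]$. All noises are independent, with $z_k[t]\sim\mathcal N(0,1)$ and $n_k[t]\sim\mathcal N(0,\sigma^2)$, where $0\le\sigma^2<\infty$. The messages $W_1,\dots,W_K$ are independent and uniform. A code of length $L$ must satisfy $E\|\mathbf x\|^2\le LP$.

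Define
$$\rho=\frac1{1+\sigma^2},\qquad \epsilon=1-\rho .$$
The transmitter's estimate $\hat z_k=\rho(z_k+n_k)$ has variance $\rho$. The remainder $w_k=z_k-\hat z_k$ has variance $\epsilon$ and is independent of $\hat z_k$.

### B. Linear Feedback Coding Framework

Following [7], [8], a *linear-feedback code* transmits
$$\mathbf x=\mathbf u(W_1,\dots,W_K)+\sum_{k=1}^K\mathbf F_k\hat{\mathbf z}_k ,$$
where the $\mathbf F_k$ are strictly lower triangular. The map $\mathbf u$ and the decoders are arbitrary. Every concatenated scheme with a linear inner code has this form.

Let $C_{\rm lin}$ be the supremum of the sum-rates achievable by these codes, and let $C$ be the unrestricted sum-capacity. Define the *power gains* $\Phi_{\rm lin}$ and $\Phi$ by
$$C_{\rm lin}=\tfrac12\ln(1+P\Phi_{\rm lin}),\qquad C=\tfrac12\ln(1+P\Phi).$$
Without feedback, the power gain is one.

### C. A Dual Description

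A *design* of length $L$ consists of independent zero-mean Gaussian vectors $\mathbf a_1,\dots,\mathbf a_K\in\mathbb R^L$ with covariances $\mathbf A_k$. Put
$$\mathbf v=\sum_k\mathbf a_k+\mathbf z,\qquad \mathbf A=\sum_k\mathbf A_k,$$
where $\mathbf z$ is an independent standard Gaussian vector. We call the time indices of a design *slots*, and write $v^{t-1}=(v[1],\dots,v[t-1])$. The *cost* of slot $t$ is $p_t=\sum_kp_{k,t}$, where
$$p_{k,t}=\epsilon\operatorname{Var}(a_k[t])+\rho\operatorname{Var}(a_k[t]\mid v^{t-1}).\tag{1}$$
Let $s_t=\operatorname{Var}(v[t]\mid v^{t-1})$ be the innovation variance. The *rate* of the design is
$$\frac1{2L}\ln\det(\mathbf I+\mathbf A)=\frac1{2L}\sum_t\ln s_t .$$

The following lemma adapts the duality of [7] to noisy feedback.

**Lemma 1.** *$C_{\rm lin}$ is the supremum of the rates of designs whose average cost is at most $P$.*

*Proof:* Fix the $\mathbf F_k$ and let $\mathbf M=\rho\sum_k\mathbf F_k\mathbf F_k^T$. Receiver $k$ sees $\mathbf u$ plus independent Gaussian noise of covariance
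$$\mathbf N_k=\mathbf I+\rho(\mathbf F_k+\mathbf F_k^T)+\mathbf M\succ0 .$$
The power available to $\mathbf u$ is $LP-\operatorname{tr}\mathbf M$. This is a vector Gaussian broadcast channel without feedback.

By [15], a channel with matrices $\mathbf H_k$, white unit noise, and power $Q$ has sum-capacity
$$\max\ \tfrac12\ln\det\Big(\mathbf I+\sum_k\mathbf H_k^T\mathbf Q_k\mathbf H_k\Big),$$
where the maximum is over $\mathbf Q_k\succeq0$ with $\sum_k\operatorname{tr}\mathbf Q_k\le Q$. Taking $\mathbf H_k=\mathbf N_k^{-1/2}$, we obtain the maximum of $\frac12\ln\det(\mathbf I+\mathbf A)$ subject to
$$\operatorname{tr}\mathbf M+\sum_k\operatorname{tr}(\mathbf A_k\mathbf N_k)\le LP.\tag{2}$$

This value, divided by $L$, is achievable by repeating the inner code under an outer code. Conversely, any code of length $L$ is one use of its vector channel. Independent random outer codes achieve the rates $I(W_k;\mathbf y_k)$ on that channel, so their sum is at most the same maximum. Fano's inequality gives the converse.

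It remains to optimize the $\mathbf F_k$. The left side of (2) equals
$$\sum_k\left(\epsilon E\|\mathbf a_k\|^2+\rho E\|\mathbf a_k+\mathbf F_k^T\mathbf v\|^2\right).$$
After time is reversed, each $\mathbf F_k^T$ is an arbitrary strictly causal filter. The minimum is attained by linear prediction and equals $\sum_tp_t$. ∎

We may also use circularly symmetric complex designs, with the same formulas for rate and cost. Indeed, listing $\sqrt2$ times the real and imaginary parts consecutively gives a real design of length $2L$. It has the same rate and no larger average cost.

## III. An Upper Bound for All Linear-Feedback Codes

In this section, we bound the rate of every design. For $0\le\delta<1$, define
$$\psi_K(\delta)=\frac1K\sum_{j=0}^{K-1}\delta^{j/K}=\frac{1-\delta}{K(1-\delta^{1/K})},$$
and for $s>1$ let
$$f(s)=(s-1)\,\psi_K(\epsilon+\rho/s).$$
The $j$th summand of $Kf(s)$ is
$$(s-1)^{1-j/K}\big[\epsilon(s-1)+\rho(1-1/s)\big]^{j/K},$$
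so $f$ increases strictly from $0$ to $\infty$. Let $\phi$ be the unique solution of $f(1+P\phi)=P$. Then $1\le\phi\le K$, and
$$(1+P\phi)^{K-1}(1+\epsilon P\phi)=\Big[1+\frac PK\phi(K-\rho\phi)\Big]^K.\tag{3}$$
At $\sigma^2=0$, (3) is the LQG equation of [6].

**Theorem 1.** *For all $K$, $P>0$, and $0\le\sigma^2<\infty$,*
$$C_{\rm lin}\le\tfrac12\ln(1+P\phi).$$

The proof uses the dependence balance principle of [16], [17], as does [8]. The new step is to apply it to a mixture of $\mathbf v$ and an independent copy, for which the cost (1) becomes a single prediction error.

*Proof:* Take a design of average cost at most $P$ and rate $\frac12\ln s>0$. Let $\mathbf v'$ be a copy of $\mathbf v$ independent of everything else, and set
$$\tilde{\mathbf v}=\sqrt\rho\,\mathbf v+\sqrt\epsilon\,\mathbf v'.$$
This vector has the same covariance as $\mathbf v$. Its cross-covariance with $\mathbf a_k$ is $\sqrt\rho\,\mathbf A_k$. Prediction from its past therefore removes exactly $\rho$ times as much variance as prediction from the past of $\mathbf v$. Hence
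$$\operatorname{Var}(a_k[t]\mid\tilde v^{t-1})=p_{k,t}.$$

Let $\gamma_{k,t}=\operatorname{Cov}(a_k[t],v[t]\mid v^{t-1})$, so that $\sum_k\gamma_{k,t}=s_t-1$. Given $\tilde v^{t-1}$, the squared correlation coefficient of $a_k[t]$ and $\tilde v[t]$ is
$$\kappa_{k,t}=\frac{\rho\gamma_{k,t}^2}{p_{k,t}s_t},$$
taken to be zero if $p_{k,t}=0$. The chain rule and the independence of the $\mathbf a_k$ give
$$
\begin{aligned}
-\sum_{k,t}\ln(1-\kappa_{k,t})&\le2\sum_kI(\mathbf a_k;\tilde{\mathbf v})\le2I(\mathbf a_1,\dots,\mathbf a_K;\tilde{\mathbf v})\\
&=\ln\frac{\det(\mathbf I+\mathbf A)}{\det(\rho\mathbf I+\epsilon(\mathbf I+\mathbf A))}\le L\ln\frac{s}{\rho+\epsilon s}.
\end{aligned}
$$
The last step is Minkowski's determinant inequality. With $\delta=\epsilon+\rho/s$, Jensen's inequality yields
$$\sum_{k,t}\kappa_{k,t}\le KL(1-\delta^{1/K}).\tag{4}$$

The function $(s-1)/\sqrt s$ is convex in $\ln s$ for $s\ge1$. By Jensen's and the Cauchy–Schwarz inequalities,
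$$
L\frac{s-1}{\sqrt s}\le\sum_t\frac{s_t-1}{\sqrt{s_t}}=\sum_{k,t}\frac{\gamma_{k,t}}{\sqrt{s_t}}\le\Big(\frac{LP}\rho\sum_{k,t}\kappa_{k,t}\Big)^{1/2}.
$$
Combining this with (4) and $\rho(s-1)/s=1-\delta$ gives $P\ge f(s)$. Thus $s\le1+P\phi$. ∎

**Remark 1.** Put $\delta=\epsilon+\rho/(1+P\phi)$ and $x=\ln(1/\delta)$, so that $\phi=1/\psi_K(\delta)$. Comparing the sum defining $\psi_K$ with $\int_0^1\delta^y\,dy=(1-\delta)/x$ gives
$$\max\Big\{\frac1K,\frac1{1+x}\Big\}\le\frac1\phi\le\frac1K+\frac2{1+x}.$$
Since $\delta\ge\epsilon$, we obtain $\Phi_{\rm lin}\le1+\ln(1+1/\sigma^2)$.

Moreover, $x$ lies at most $\ln2$ below $\min\{\ln(1+1/\sigma^2),\ln(1+P\phi)\}$ and never above it. In particular, $\phi\le1+\ln(1+P)+\ln\phi$. Therefore $\phi$ is within absolute constant factors of
$$\min\{K,\ 1+\ln(1+P),\ 1+\ln(1+1/\sigma^2)\}.$$

## IV. A Linear Coding Scheme for the Symmetric AWGN-BC

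In this section, we construct designs that come within one bit of Theorem 1.

### A. Fourier Spreading

We use orthogonal spreading, as in [4] and [1]. Let $\theta_{c,j}$ be independent standard complex Gaussian symbols, indexed by a *layer* $c$ and a *mode* $j\in\{1,\dots,K\}$. Each slot selects one mode $j_t$ and a real square-summable coefficient vector $\mathbf g_t$.

**Lemma 2.** *There is a design with $v[t]=\sum_cg_t[c]\theta_{c,j_t}+z[t]$ and*
$$p_t=\epsilon\|\mathbf g_t\|^2+\frac\rho K\sum_{j=1}^K\operatorname{Var}\Big(\sum_cg_t[c]\theta_{c,j}\Bigm|v^{t-1}\Big).\tag{5}$$

*Proof:* Let $\mathbf U$ be the unitary $K$-point Fourier matrix. The variables $\xi_{c,k}=\sum_j\overline{U_{jk}}\theta_{c,j}$ are independent. Set
$$a_k[t]=U_{j_tk}\sum_cg_t[c]\xi_{c,k}.$$
These sum to the required signal. Formula (5) follows from $|U_{jk}|^2=1/K$ and the unitary invariance of the trace of a conditional covariance matrix. ∎

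Different modes remain independent given the past, so each can be analyzed separately.

**Remark 2.** Sending $\sqrt{s-1}\,\theta_{1,j}$ once in each mode has rate $\frac12\ln s$. Its average cost is
$$(s-1)\Big[1-\frac{K-1}{2K}(1-\delta)\Big],\qquad\delta=\epsilon+\rho/s.$$
This agrees with $f(s)$ to first order in $1-\delta$. Hence Theorem 1 is tight to first order as $\sigma^2\to\infty$.

For $K=2$, $P=10$, and $\sigma^2=10^{-3}$, this design gives $1.90$ bits. The upper bound is $2.05$ bits, and the no-feedback sum-capacity is $1.73$ bits. The numerical optimization in the arXiv version of [1] found no gain at these parameters.

### B. A Two-Pass Design

By (5), a slot is cheap when its mode holds much more uncertainty than the average mode. We maintain a geometric profile of uncertainties across the modes. While one layer is being resolved, a weak copy of the next layer is sent with it and acquires the same profile.

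**Lemma 3.** *Let $0<\beta<1$ and $s\beta^2\ge1+\beta$. Then $C_{\rm lin}\ge\frac12\ln s$ whenever $P>(s-1)B$, where*
$$B=\psi_K(\beta)\Big[\rho+\frac{\epsilon(1+\beta)}{2\beta^2}\Big]+\frac\beta2 .$$

*Proof:* Put $r=\beta^{1/K}$. We use layers $\theta_{c,j}$ and additional layers $\eta_{c,j}$, for $c=1,2,\dots$. Round $c$ has $2K$ slots. For $1\le j\le K$, slots $j$ and $K+j$ use mode $j$ and observe, respectively,
$$g_j\theta_{c,j}+b_j\theta_{c+1,j}+d_j\eta_{c,j}+z
\qquad\text{and}\qquad g_j'\theta_{c,j}+z .$$
The coefficients are nonnegative and satisfy
$$
g_j^2=s(1-\beta)r^{1-j},\qquad (g_j')^2=\frac{(s-1)r^{1-j}}\beta,
$$
$$
b_j^2=\frac{s\beta(1-r^{j-1})}{1-(1-\beta)/s},\qquad d_j^2=s\beta-1-b_j^2 .
$$
We have $d_j^2\ge0$ because
$$\Big(1-\frac1{s\beta}\Big)\Big(1-\frac{1-\beta}s\Big)\ge1-\frac{1+\beta}{s\beta}\ge1-\beta\ge1-r^{j-1}.$$

*Rate.* We claim that $\theta_{c,j}$ has conditional variance $r^{j-1}$ at the start of round $c$. One initial slot per mode, with coefficient $(r^{1-j}-1)^{1/2}$, arranges this for $c=1$.

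Assume the claim for round $c$. The disturbance $m=b_j\theta_{c+1,j}+d_j\eta_{c,j}+z$ in slot $j$ has variance $s\beta$. That slot has innovation variance $s$ and reduces the variance of $\theta_{c,j}$ to $\beta r^{j-1}$. Slot $K+j$ also has innovation variance $s$ and reduces it further to $\beta r^{j-1}/s$.

After both slots, $m$ has conditional variance $g_j^2\beta r^{j-1}/s=\beta(1-\beta)$. The variable $\theta_{c+1,j}-b_jm/(s\beta)$ is independent of $m$ and of all observations so far. Thus $\theta_{c+1,j}$ has conditional variance
$$1-\frac{b_j^2}{s\beta}\Big(1-\frac{1-\beta}s\Big)=r^{j-1}.$$
This proves the claim. The rate tends to $\frac12\ln s$ as the number of rounds grows.

*Cost.* In slot $i$ of a round, the squared coefficient of layer $c$ is at most $(s-1)r^{1-i}$. Since $1/s\le\beta$, the $K$ conditional variances of that layer are bounded, in some order, by $r^{i-1},\dots,r^{i+K-2}$. Its contribution to (5) is therefore at most
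$$(s-1)\big[\epsilon r^{1-i}+\rho\psi_K(\beta)\big].$$

For $i\le K$, the other two layers contribute at most $s\beta-1\le(s-1)\beta$. Their cross terms with layer $c$ are zero in modes not yet used in this round. In the other modes the cross terms are nonpositive, because independent Gaussian variables have been conditioned on one noisy combination with nonnegative coefficients.

Finally,
$$\frac1{2K}\sum_{i=1}^{2K}r^{1-i}\le\frac{(1+\beta)\psi_K(\beta)}{2\beta^2}.$$
The average cost of a round is thus at most $(s-1)B$. The initial slots are negligible, and Lemma 1 completes the proof. ∎

### C. Gap to the Upper Bound

**Theorem 2.** *For all $K$, $P>0$, and $0\le\sigma^2<\infty$,*
$$C_{\rm lin}\ge\tfrac12\ln(1+P\phi)-\ln2 .$$

*Proof:* If $\phi\le4$, coding without feedback suffices. Otherwise, put $\delta=\epsilon+\rho/(1+P\phi)$. Then
$$\frac{1-\delta}{\ln(1/\delta)}\le\psi_K(\delta)=\frac1\phi<\frac14 .$$
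The left side increases with $\delta$ and exceeds $1/4$ at $\delta=0.02$. Hence $\delta<0.02$.

Choose $s=(1+P\phi)/4$ and $\beta=\sqrt{6\delta}<0.35$. Since $s\ge1/(4\delta)$, we have $s\beta^2\ge1.5>1+\beta$. Since $\epsilon\le\delta$, the bracket in $B$ is at most $1.1125$.

Let $x=\ln(1/\beta)>1$, so that $\ln(1/\delta)=2x+\ln6$. The function $(1-e^{-y})/y$ is decreasing, which gives
$$\frac{\psi_K(\beta)}{\psi_K(\delta)}\le\frac{1-\beta}{0.98}\Big(2+\frac{\ln6}x\Big).$$
Also $1/\psi_K(\delta)\le(2x+\ln6)/0.98$. Using $(1-\beta)/x\le1-1/e$ and $\beta x\le1/e$, we obtain
$$
\begin{aligned}
B\phi&\le\frac{1.1125(1-\beta)(2+(\ln6)/x)+\beta x+(\beta\ln6)/2}{0.98}\\
&\le\frac{2.225+1.261+0.368}{0.98}<4 .
\end{aligned}
$$
Since $s-1<P\phi/4$, it follows that $(s-1)B<P$. Now apply Lemma 3. ∎

## V. The High-SNR Power Gain

In this section, we show that Theorem 1 is exact in the many-user, high-SNR limit. At high SNR we may analyze a design without its noise.

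**Lemma 4.** *Suppose a design has nonsingular $\mathbf A$. Let $s_t^0$ and $p_t^0$ be its innovation variances and costs when $\mathbf z$ is removed from $\mathbf v$. Then*
$$\liminf_{P\to\infty}\Phi_{\rm lin}\ge\prod_t(s_t^0/p_t^0)^{1/L}.$$

*Proof:* Fix $\gamma<1$ and multiply slot $t$ of every $\mathbf a_k$ by $(\gamma P/p_t^0)^{1/2}$. Relative to the original signals, the observation noise vanishes as $P\to\infty$. Since $\mathbf A$ is nonsingular, the conditional variances converge, and each cost is $\gamma P(1+o(1))$. The rate is at least $\frac1{2L}\sum_t\ln(\gamma Ps_t^0/p_t^0)$. Apply Lemma 1 and let $\gamma\to1$. ∎

**Theorem 3.** *Let $0<\sigma^2<\infty$ and $\phi_\infty=(1+\sigma^2)\ln(1+1/\sigma^2)$. Then*
$$\Big(\frac\rho K+\frac1{\phi_\infty}\Big)^{-1}\le\liminf_{P\to\infty}\Phi_{\rm lin}\le\limsup_{P\to\infty}\Phi_{\rm lin}\le\frac1{\psi_K(\epsilon)}.\tag{6}$$
*The ratio of the two bounds is at most $4/3$, which is less than $0.21$ bit. Both tend to $\phi_\infty$ as $K\to\infty$.*

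*Proof:* The upper bound follows from Theorem 1. For the lower bound, note that $\phi_\infty$ is the mean of $1/x$ on $[\epsilon,1]$. We divide this interval into $K$ pairs of pieces with the same mean, and assign one pair to each mode.

*Step 1: Parameters.* For $0<l\le\rho$, define
$$J(l)=\Big[\frac l{e^{\phi_\infty l}-1},\ \frac l{1-e^{-\phi_\infty l}}\Big],$$
and let $J(0)=\{1/\phi_\infty\}$. This interval has length $l$, and $\int_{J(l)}dx/x=\phi_\infty l$. Both endpoints move strictly outward as $l$ increases, and $J(\rho)=[\epsilon,1]$.

For $1\le j\le K+1$, let $J_j=J(\rho(K+1-j)/K)$ have left endpoint $\lambda_j$. For $j\le K$, set
$$q_j=\frac K\rho(\lambda_{j+1}-\lambda_j)\in(0,1),\qquad \mu_j=\lambda_j+\frac{\rho(K-j)}K .$$
Thus $\lambda_j=\epsilon+\frac\rho K\sum_{i<j}q_i$.

The set $J_j\setminus J_{j+1}$ has two pieces. The left piece has length $q_j\rho/K$ and lies above $\lambda_j$. The right piece has length $(1-q_j)\rho/K$ and lies above $\mu_j$. The integral of $1/x$ over both is $\phi_\infty\rho/K$. Therefore
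$$\Lambda_j:=\frac{q_j}{\lambda_j}+\frac{1-q_j}{\mu_j}\ge\phi_\infty .\tag{7}$$

*Step 2: The design.* Fix an integer $T\ge2$ and give mode $j$ the stride $T_j=T^{K-j}$. For $c\ge1$, define the unit-variance variables
$$\tau_{c,j}=\sqrt{1-q_j}\sum_{i\ge0}q_j^{i/2}\theta_{c+iT_j,j}.$$
They satisfy
$$\tau_{c,j}=\sqrt{1-q_j}\,\theta_{c,j}+\sqrt{q_j}\,\tau_{c+T_j,j}.$$
Initially, send $\tau_{c,j}$ for every $j$ and every $c\le T_j$. Each subsequent round $c=1,\dots,n$ visits the modes in the order $K,\dots,1$ and sends
$$h_{c,j}=-\frac{\sqrt{q_j}}{\lambda_j}\theta_{c,j}+\frac{\sqrt{1-q_j}}{\mu_j}\tau_{c+T_j,j}.$$
We remove $\mathbf z$, as Lemma 4 permits.

Just before $h_{c,j}$ is sent, the observations in mode $j$ span the orthonormal family
$$\{\theta_{c',j}:c'<c\}\cup\{\tau_{c',j}:c\le c'<c+T_j\}.\tag{8}$$
To see this by induction, observe that the unit-variance variable
$$e=-\sqrt{q_j}\,\theta_{c,j}+\sqrt{1-q_j}\,\tau_{c+T_j,j}$$
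is orthogonal to (8). Also, $h_{c,j}$ equals $\Lambda_je$ plus a multiple of $\tau_{c,j}$. The slot thus reveals both $\theta_{c,j}$ and $\tau_{c+T_j,j}$, which advances (8). Its innovation variance is $\Lambda_j^2$.

*Step 3: The cost.* The coefficient vector $\mathbf g$ of $h_{c,j}$ is supported on the layers $c+iT_j$, $i\ge0$. As a sequence in $i$, it does not depend on $c$ or $T$. Its energy is $E_0=q_j/\lambda_j^2$ at $i=0$, and $E_1=(1-q_j)/\mu_j^2$ in total on $i\ge1$.

We evaluate the conditional variance in (5) for each mode $j'$ as $T\to\infty$.

- For $j'=j$, it equals $\Lambda_j^2$.
- For $j'<j$, the mode has not yet been used in this round, and $T_{j'}\ge TT_j$. The first $T$ layers in the support lead distinct variables $\tau$ in (8). They are conditionally independent with variance $q_{j'}$. The remaining energy of $\mathbf g$ tends to zero, so the limit is $q_{j'}(E_0+E_1)$.
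- For $j'>j$, the symbol $\theta_{c,j'}$ is known. The remaining symbols in the support meet only one observed variable, $\tau_{c+T_{j'},j'}$. Their total weight in it is at most $q_{j'}^{T-1}$, so the limit is $E_1$.

Substituting into (5), the cost converges, uniformly in $c$, to
$$\frac\rho K\Lambda_j^2+\lambda_jE_0+\mu_jE_1=\frac\rho K\Lambda_j^2+\Lambda_j .$$
By (7), the limiting ratio of cost to innovation variance is at most $\rho/K+1/\phi_\infty$.

Each initial slot has innovation variance one and cost at most one. All innovations are positive, so $\mathbf A$ is nonsingular. Apply Lemma 4, let $n\to\infty$, and then let $T\to\infty$. This proves (6).

*Step 4: The ratio.* With $x=\ln(1/\epsilon)/K$, the ratio of the bounds is $(1+1/x)(1-e^{-x})$. It tends to one as $x\to0$ or $x\to\infty$. At a stationary point, $e^x=1+x+x^2$, and the ratio equals $1+x/(1+x+x^2)\le4/3$. ∎

## VI. The Two-User AWGN-BC with One or Two Noisy Feedback Links

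In this section, $K=2$ and the forward noises still have unit variance. The feedback noise variances $\sigma_1^2,\sigma_2^2\in(0,\infty]$ may differ, and at least one is finite. This includes the single-link model of [1], whose noiseless version was studied in [19].

Put $\rho_k=1/(1+\sigma_k^2)$ and $\epsilon_k=1-\rho_k$, and define
$$b^2=\frac{\rho_1\rho_2}{\rho_1+\rho_2},\qquad\zeta=\sqrt{1-b^2},$$
$$t_1=\frac{\rho_1}{\sqrt{\rho_1+\rho_2}},\qquad t_2=\frac{-\rho_2}{\sqrt{\rho_1+\rho_2}},\qquad\pi_k=\frac12\Big(1+\frac{t_k}\zeta\Big).$$
Since $t_k^2+\epsilon_k=\zeta^2$, we have $0<\pi_2<\pi_1<1$.

Let $D(\cdot\|\cdot)$ denote binary relative entropy. There is a unique $\alpha\in(\pi_2,\pi_1)$ with $D(\alpha\|\pi_1)=D(\alpha\|\pi_2)$. The common value $\Gamma$ is the Chernoff information of the two Bernoulli laws. Set
$$\nu=b^2+\zeta^2e^{-\Gamma}.$$

**Theorem 4.** *For every $P$, $C_{\rm lin}\le\frac12\ln((1+P)/\nu)$. Moreover,*
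$$\lim_{P\to\infty}\Phi_{\rm lin}=1/\nu .$$
*The limit is approached by finite time-invariant feedback filters, frequency division, and single-user AWGN codes.*

*Proof:* Normalize the two estimates $\hat z_k$ to unit variance and rotate them orthogonally. Choose the rotation so that $\hat z_k$ has coordinates $(b,t_k)$. Let $\mathbf G_0$ and $\mathbf G$ be the feedback matrices acting on these two coordinates. If one link is absent, then $b=0$ and $\mathbf G_0=\mathbf 0$.

Put $\mathbf B_\pm=(\mathbf G\pm\zeta\mathbf I)(\mathbf G\pm\zeta\mathbf I)^T$. The noise covariance at receiver $k$ is
$$\mathbf N_k=(\mathbf G_0+b\mathbf I)(\mathbf G_0+b\mathbf I)^T+\pi_k\mathbf B_++(1-\pi_k)\mathbf B_-.\tag{9}$$
For $X,Y>0$, the weighted arithmetic–geometric mean inequality gives
$$\pi_kX+(1-\pi_k)Y\ge e^{-\Gamma}X^\alpha Y^{1-\alpha}.\tag{10}$$
Equality holds when $X/Y=R_k:=\alpha(1-\pi_k)/((1-\alpha)\pi_k)$. Note that $R_1<1<R_2$.

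*Converse.* Diagonalize the two positive definite matrices by a common congruence, $\mathbf B_\pm=\mathbf S\mathbf D_\pm\mathbf S^T$. Define
$$\mathbf N=(\mathbf G_0+b\mathbf I)(\mathbf G_0+b\mathbf I)^T+e^{-\Gamma}\mathbf S\mathbf D_+^\alpha\mathbf D_-^{1-\alpha}\mathbf S^T.$$
By (10), $\mathbf N\preceq\mathbf N_k$ for both $k$. Strict causality gives $\det\mathbf B_\pm=\zeta^{2L}$ and $\det(\mathbf G_0+b\mathbf I)=b^L$. Minkowski's inequality then yields $(\det\mathbf N)^{1/L}\ge\nu$.

Each output is a stochastically degraded version of $\mathbf u+\mathbf n$, where $\mathbf n\sim\mathcal N(0,\mathbf N)$. Also,
$$E\|\mathbf u+\mathbf n\|^2\le E\|\mathbf y_1\|^2\le L(1+P).$$
As in Sato's argument [18],
$$\sum_kI(W_k;\mathbf y_k)\le I(\mathbf u;\mathbf u+\mathbf n)\le\frac L2\ln\frac{1+P}\nu .$$
Fano's inequality completes the converse.

*Achievability.* Pair real channel uses into complex ones. Let the feedback filters be polynomials $G_0,G$ vanishing at zero. By (9), the smaller of the two noise spectra is $|G_0+b|^2+m(G)$, where
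$$m(g)=\min_k\big\{\pi_k|g+\zeta|^2+(1-\pi_k)|g-\zeta|^2\big\}\ge\min_k\epsilon_k>0 .$$

Send independent symbols on the Fourier vectors of a block of length $L$, assigning each to the receiver with the smaller spectrum. Projection onto these vectors removes all interference. The noise variance on each vector differs from the corresponding spectrum by $O(1/L)$, and the feedback power does not depend on $P$. Single-user codes therefore approach a high-SNR gain equal to the reciprocal of the geometric mean of $|G_0+b|^2+m(G)$. It suffices to make this mean approach $\nu$.

For large $M$, consider the domain
$$\Omega=\Big\{g:\ |g|<M,\quad R_1<\frac{|g+\zeta|^2}{|g-\zeta|^2}<R_2\Big\}.$$
It is a disc with two disjoint closed discs removed, and it contains zero. Let $G$ be a holomorphic universal covering map from the unit disc onto $\Omega$, with $G(0)=0$. Its radial limits exist almost everywhere. They lie on $\partial\Omega$, since an interior limit would lift to a limit inside the unit disc.

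The function
$$V(g)=-\Gamma+\alpha\ln|g+\zeta|^2+(1-\alpha)\ln|g-\zeta|^2$$
is harmonic near $\overline\Omega$. By (10), it equals $\ln m$ on the two inner circles. On the outer circle, $\ln m-V$ remains bounded as $M\to\infty$.

The mean-value property of $\ln|G-\zeta|$ shows that only a fraction $O(1/\ln M)$ of the radial limits lie on the outer circle. Applying the same property to $V(G)$ gives
$$\frac1{2\pi}\int_0^{2\pi}\ln m(G(e^{i\omega}))\,d\omega\longrightarrow V(0)=\ln(\zeta^2e^{-\Gamma}).$$
The Fejér means of $G$ are bounded polynomials that vanish at zero and converge almost everywhere. We may thus choose a polynomial $G$ for which the geometric mean $\mu$ of $m(G)$ is arbitrarily close to $\zeta^2e^{-\Gamma}$.

Finally, approximate the continuous zero-mean function $\frac12\ln(m(G)/\mu)$ uniformly by the real part of a polynomial $Q$ with $Q(0)=0$. Let $G_0$ be a long Taylor truncation of $b(e^Q-1)$. Then $|G_0+b|^2$ is uniformly close to $b^2m(G)/\mu$. The geometric mean of the smaller spectrum is therefore close to $b^2+\mu$, and hence to $\nu$. ∎

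**Remark 3.** For two identical links,
$$\nu=\frac\rho2+\sqrt{\epsilon\Big(1-\frac\rho2\Big)}.$$
Feedback as noisy as the forward channel thus gives a high-SNR gain of $0.64$ dB. For a single link, the high-SNR rate gain is half the Chernoff information between Bernoulli laws with parameters $1/2$ and $(1+\sqrt{\rho_1})/2$.

## VII. Comparison with Nonlinear Feedback Processing

In this section, we return to the symmetric channel and show that the logarithm in $\phi_\infty$ is a cost of linearity. The comparison scheme uses the block-Markov description idea of [10], [11]. As in [20], it overloads the channel first and supplies the missing equations later.

**Lemma 5.** *For $0<\sigma^2<\infty$,*
$$\liminf_{P\to\infty}\Phi\ge(\epsilon+\rho/K)^{-1}.$$

*Proof:* Put $\nu_0=\epsilon+\rho/K$ and $\Delta=\nu_0/K$, and fix $Q>0$. In each block, send $x_0+\sum_kx_k$ using fresh independent Gaussian codebooks. Each private codeword $x_k$ has power $Q/K$, and the common codeword $x_0$ has power $P-Q$. All receivers can decode and subtract $x_0$ at any rate below
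$$R_0=\tfrac12\ln\frac{1+P}{1+Q}.$$

After the block, the transmitter projects each vector $(x_k-\hat z_k/K)_{k=1}^K$ onto the orthogonal complement of the all-ones vector. The result has $K-1$ independent coordinates, each of variance $Q/K+\rho/K^2$.

Quantize each coordinate sequence with an independently dithered lattice quantizer of distortion $\Delta$. By [21], the lattices can be chosen so that the error is white and independent of the source. For a source of variance $S$, the rate approaches at most $\frac12\ln(1+S/\Delta)$ as the dimension grows. The total description rate is therefore
$$R_d=\frac{K-1}2\ln\Big(1+\frac{Q+\rho/K}{\nu_0}\Big).$$
For large $P$, the next common message carries this description. Its remaining rate $R_0-R_d$ carries data for receiver 1.

Receiver $k$ adds $(y_k-x_0)/K$ to the $k$th entry of the reconstructed vector. It obtains
$$x_k+\frac1K\Big(w_k+\frac1K\sum_j\hat z_j\Big)+e_k,$$
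where the quantization error $e_k$ has variance $\Delta(K-1)/K$. The total noise is independent of $x_k$ and has variance $\nu_0/K^2+\Delta(K-1)/K=\Delta$. Gaussian noise is the worst independent additive noise of a given variance. Each private codeword can thus have any rate below $\frac12\ln(1+Q/\nu_0)$.

The dithers can be fixed together with the codebooks. Over many blocks, the sum-rate approaches
$$R_0-R_d+\frac K2\ln(1+Q/\nu_0).$$
Subtract $\frac12\ln P$, let $P\to\infty$, and then let $Q\to\infty$. The limit is $-\frac12\ln\nu_0$. ∎

**Corollary 1.** *For $K\ge2$ and $0<\sigma^2<\infty$,*
$$\liminf_{P\to\infty}(C-C_{\rm lin})\ge\frac12\ln\frac{\psi_K(\epsilon)}{\epsilon+\rho/K}>0 .$$
*As $K\to\infty$, this lower bound tends to $-\frac12\ln[\sigma^2\ln(1+1/\sigma^2)]$, which is unbounded as $\sigma^2\to0$.*

*Proof:* Combine Theorem 1 and Lemma 5. Strict positivity follows from $\epsilon+\rho/K=(1+(K-1)\epsilon)/K$ and $\epsilon^{j/K}>\epsilon$ for $j<K$. ∎

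For example, at $\sigma^2=10^{-3}$, no linear-feedback code gains more than $8.5$ dB at any $K$ or $P$. Nonlinear processing approaches $30$ dB in the limit $P\to\infty$ followed by $K\to\infty$.

## VIII. Conclusion

We have determined the linear-feedback sum-capacity of the symmetric AWGN-BC with noisy feedback to within one bit. At high SNR, we have found its exact power gain for two users and in the many-user limit. The gain grows at most logarithmically with the feedback SNR, so no choice of linear inner code brings concatenated coding uniformly close to capacity. The exact linear-feedback sum-capacity at finite SNR with noisy feedback remains open.

## References

[1] Z. Ahmad, Z. Chance, and D. J. Love, "Concatenated coding using linear schemes for Gaussian broadcast channels with noisy channel output feedback," arXiv:1307.3290, 2013.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I," *IEEE Trans. Inf. Theory*, 1966.

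[3] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[4] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, 2002.

[5] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, 2004.

[6] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," arXiv:1102.3214.

[7] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," arXiv:1404.2584.

[8] E. Ardestanizadeh, M. Wigger, Y.-H. Kim, and T. Javidi, "Linear-feedback sum-capacity for Gaussian multiple access channels," *IEEE Trans. Inf. Theory*, 2012.

[9] Z. Chance and D. J. Love, "Concatenated coding for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, 2011.

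[10] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 2013.

[11] R. Venkataramanan and S. S. Pradhan, "An achievable rate region for the broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 2013.

[12] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

[13] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran, and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765.

[14] J. Malayter, Y. Zhou, N. Devroye, C.-C. Wang, C. Brinton, and D. J. Love, "Deep broadcast feedback codes," arXiv:2512.00608.

[15] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

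[16] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[17] G. Kramer and M. Gastpar, "Dependence balance and the Gaussian multiaccess channel with feedback," *Proc. IEEE Inf. Theory Workshop*, 2006.

[18] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[19] S. R. Bhaskaran, "Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 2008.

[20] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[21] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, 1996.
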